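# A Short Proof of Decoding Evolution for Generalized Product Codes with Irregular Degree Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the decoding evolution of Miao, Mandelbaum, Rapp, Jäkel, and Schmalen for generalized product codes (GPCs) with irregular degree distributions. The proof is one induction on the number of iterations. It uses a deterministic observation about the decoder and a computation of factorial moments, and it needs no branching process. The result holds for any fixed number of iterations, when the mean erasure counts at the component codes converge and each single bit, or overlap with another component code, contributes a vanishing amount to them. This covers the inhomogeneous random hypergraph of the original theorem, with uniformly placed hyperedges, as well as deterministic codes with small overlaps in the high-rate limit.

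## I. Introduction

In a product code (PC) [1] or a staircase code [2], each bit belongs to two component codes. More recent constructions, such as [3], allow more than two. For generalized product codes (GPCs) in which this number may vary from bit to bit, Miao et al. [4, Thm. 1] describe iterative erasure decoding by a Poisson recursion called *decoding evolution* (DE). Their result extends the degree 2 analyses of Justesen [5] and Häger et al. [6].

The established route to such recursions is the branching process picture of Pittel, Spencer, and Wormald [7]. A complete proof along this route has four parts:

1. The fate of a bit depends only on a neighborhood of bounded depth.
2. This neighborhood converges in law to a multitype Poisson tree.
3. On the tree, the decoder can be replaced by peeling from the leaves to the root.
4. That peeling is evaluated by Poisson thinning.

The derivation in [4] starts from the tree and carries out the last part. For degree 2, the convergence is proved in [6] by an exploration process for half-product codes, and is taken from [8] in general. Homogeneous uniform hypergraphs are treated in [9]–[11], also by means of trees.

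In this work, we replace all four parts by one induction on the finite hypergraph. A component decoder has no effect before its first success. We can therefore decide whether some given decoders all fail by switching them off and counting the erasures left at them. The factorial moments of these counts are sums of probabilities that a few bits survive *one iteration fewer*, and the induction hypothesis supplies exactly these probabilities. There is no neighborhood to explore, no tree to couple it with, and no family of short cycles to enumerate.

Both tools are known. Switching off a node is the cavity state of dynamic message passing [12]–[14], where the independence of the neighbors is then obtained from a tree structure. The method of factorial moments is classical [15, Ch. 6]. Our contribution is to combine them, for several bits at once, so that the induction proves the required independence itself. As in [4], the number of iterations is fixed. The other assumptions are collected in Def. 3.

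**Notation:** We write $[k]=\{1,\dots,k\}$, $(z)_k=z(z-1)\cdots(z-k+1)$, and $\Psi_{\ge t}(\lambda)=\mathbb P(\mathsf{Po}(\lambda)\ge t)$. For a vector $\boldsymbol x$ and a multiset $J$ of indices, $\boldsymbol x^J=\prod_{j\in J}x_j$. The set of vertices covered by a family $F$ of hyperedges is $V(F)$. Empty products equal $1$, and all limits are taken as $N\to\infty$.

## II. GPCs and Random Hypergraphs

**Definition 1.** A GPC has $N$ component codes, called check nodes (CNs), and each bit belongs to between $2$ and $r_{\max}$ of them. The CNs are divided into $I$ *positions* of sizes $N_1,\dots,N_I$. For a multiset $J$ of $r-1$ positions, every CN at position $i$ has $A^{(r)}_{i,J}$ bits whose other CNs have the positions $J$. These numbers form the *connection tensors*. $\Delta$

For a CN $u$ at position $i$, we write $x_u$ for $x_i$, and likewise for other quantities indexed by positions. The next definition treats fixed and random connections together.

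**Definition 2.** The CNs are the vertices. Each bit has a finite family of *candidates*, which are sets of between $2$ and $r_{\max}$ CNs, labeled by that bit. Independently of all other bits, it contributes at most one of its candidates, choosing $e$ with probability $p_e>0$. A bit that contributes $e$ is erased and belongs to the CNs in $e$. The contributed hyperedges form the *residual graph* $R$. The *mass* of a family of candidates is the sum of their probabilities $p_e$. $\Delta$

**Definition 3.** A sequence of residual graphs with $N\to\infty$ and fixed $I$ and $r_{\max}$ is *admissible* if there are constants $a_{i,J}\ge 0$ and a sequence $\delta\to0$ such that every CN $v$ satisfies:

- **(C1)** For every $J$, the candidates containing $v$ whose other CNs have the positions $J$ have mass within $\delta$ of $a_{v,J}$.
- **(C2)** The candidates containing $v$ and any given second CN have mass at most $\delta$. So do the candidates containing $v$ and carrying any given label. $\Delta$

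By (C1), the candidates containing any one CN have mass at most some constant $\Lambda$.

**Example 1.** In the inhomogeneous random hypergraph (IRH) of [4, Def. 6], the erasure probability $p$, the proportions $\gamma_i=N_i/N>0$, and the tensors are constants. There are $O(N)$ possible hyperedges of each type, where a type is a multiset of positions. Their numbers are chosen so that $A^{(r)}_{i,J}$ is the average count per CN, and each appears with probability $p$. Their location is left implicit in [4]. In accordance with the Poisson offspring law used there, we place them independently and uniformly among the vertex sets of their type.

By symmetry, (C1) holds with $a_{i,J}=pA^{(r)}_{i,J}$. Each of the $O(N)$ bits contains a given CN with probability $O(1/N)$ and a given pair with probability $O(1/N^2)$, which gives (C2).

Both conditions also hold in the other usual form of the model (cf. [16]), where every $r$-set appears independently with a type-dependent probability $O(N^{1-r})$ giving the same means. If the positions are drawn at random, we condition on them. With probability $1-o(1)$, every $N_i/N$ is within $N^{-1/3}$ of $\gamma_i$, and the masses then change by only $o(1)$.

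**Example 2.** For a deterministic GPC on the binary erasure channel, each bit has one candidate, with $p_e=p$. Suppose that any two CNs share at most $b$ bits, where $b\ge1$. The sequence is admissible if $pA^{(r)}_{i,J}\to a_{i,J}$ and $pb\to0$. This includes PCs of any fixed dimension with component length $n$ and $p=c/n$, for which $b=1$.

**Example 3.** Some condition like (C2) is necessary, because the tensors alone do not determine the performance. Take an $n\times n$ PC whose component codes correct $t\ge1$ erasures, let $p=c/n$, and duplicate every row CN. The result has the same tensors as the 3D PC. Yet an erased bit survives the first iteration with limiting probability $\Psi_{\ge t}(c)^2$, compared with $\Psi_{\ge t}(c)^3$ in the 3D PC.

## III. Decoding Evolution by Induction

This section proves Theorem 1, which is stated at its end. Fix an admissible sequence and the number $t$ of erasures that a component code corrects. Define

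$$
\lambda_i^{(\ell)}=\sum_J a_{i,J}\,(\boldsymbol x^{(\ell)})^J,\qquad
x_i^{(\ell+1)}=\Psi_{\ge t}\big(\lambda_i^{(\ell)}\big),\qquad \boldsymbol x^{(0)}=\boldsymbol 1. \tag{1}
$$

We run the decoder with a set $S$ of CNs *switched off*. Let $R_0^S=R$. In iteration $\ell+1$, a CN outside $S$ *succeeds* if it lies in at most $t$ hyperedges of $R^S_\ell$. Deleting every hyperedge that contains a succeeding CN gives $R^S_{\ell+1}$. The actual decoder produces $R_\ell:=R^{\emptyset}_\ell$.

The following observation holds in every hypergraph.

**Lemma 1.** *Let $F\subseteq R$, $T=V(F)\setminus S$, and $S'=S\cup T$. Then $F\subseteq R^S_{\ell+1}$ if and only if every $u\in T$ lies in more than $t$ hyperedges of $R^{S'}_\ell$.*

*Proof.* We have $F\subseteq R^S_{\ell+1}$ exactly when, with $S$ switched off, no CN of $T$ succeeds in the first $\ell+1$ iterations. If none succeeds, then $R^{S'}_\ell=R^S_\ell$, and every $u\in T$ has degree greater than $t$ in this hypergraph. Otherwise, let $u\in T$ be a first one to succeed, in iteration $s+1\le\ell+1$. Then $u$ has degree at most $t$ in $R^S_s=R^{S'}_s\supseteq R^{S'}_\ell$. ∎

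Call a set $F$ of candidates *$S$-separated* if no two of its members have the same label or share a CN outside $S$. Write $\mathbb P_F$ and $\mathbb E_F$ for conditioning on $F\subseteq R$. This conditioning does not affect the bits whose labels are not used in $F$.

We claim that for every fixed $\ell$,

$$
\mathbb P_F\big(F\subseteq R^S_\ell\big)=\prod_{u\in V(F)\setminus S}x_u^{(\ell)}+o(1), \tag{2}
$$

uniformly over all $S$ and all $S$-separated $F$ with $|S|+|F|$ below any fixed bound.

For $\ell=0$, the probability and the product both equal $1$. Assume (2) for $\ell$ and all size bounds. Since we may pick a worst pair for each $N$, it suffices to prove (2) for $\ell+1$ along an arbitrary sequence of pairs $(S,F)$ of bounded size. Let $T$ and $S'$ be as in Lemma 1. After splitting into finitely many subsequences, we may identify $T$ with a fixed set whose elements have fixed positions.

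*Step 1: Switch off $T$.* For $u\in T$, let $E_u$ consist of the candidates $g$ with $g\cap S'=\{u\}$ whose label is not used in $F$. Put

$$Z_u=|E_u\cap R^{S'}_\ell|.$$

Each $u\in T$ lies in exactly one member of $F$. That member remains in $R^{S'}_\ell$, because all its CNs are switched off. Every other hyperedge of $R$ at $u$ belongs to $E_u$, unless some hyperedge of $R\setminus F$ contains two CNs of $S'$. By (C2), this exception has probability at most $|S'|^2\delta$. Lemma 1 therefore gives

$$
\mathbb P_F\big(F\subseteq R^S_{\ell+1}\big)=\mathbb P_F\big(Z_u\ge t\text{ for all }u\in T\big)+o(1). \tag{3}
$$

Also by (C2), the candidates at $u$ outside $E_u$ have mass at most $(|S'|+|F|)\delta$. With $y_g=\prod_{w\in g\setminus S'}x^{(\ell)}_w\in[0,1]$, condition (C1) thus yields

$$
\sum_{g\in E_u}p_g\,y_g\longrightarrow\lambda_u^{(\ell)}. \tag{4}
$$

*Step 2: Compute the factorial moments.* Fix integers $k_u\ge0$ with sum $K$. Consider the lists $G\in\prod_{u\in T}E_u^{k_u}$, and give each the weight $\prod_{g\in G}p_g$. The total weight is at most $\Lambda^K$.

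The product $\prod_u(Z_u)_{k_u}$ counts the lists whose entries are distinct and all lie in $R^{S'}_\ell$. A list with a repeated label is never counted, and different bits are independent. Hence each list is counted with probability at most its weight. In particular,

$$
\mathbb E_F\prod_{u\in T}(Z_u)_{k_u}\le\Lambda^K. \tag{5}
$$

Call a list *bad* if two entries have the same label or share a CN outside $S'$, and *good* otherwise. A given entry has one label and at most $r_{\max}-1$ CNs outside $S'$. By (C2), the members of any $E_u$ that conflict with it have mass at most $r_{\max}\delta$. The bad lists therefore have total weight at most $K^2r_{\max}\delta\Lambda^{K-1}=o(1)$.

For a good list $G$, the set $F\cup G$ is $S'$-separated and of bounded size, and $F$ survives automatically. The induction hypothesis for $(S',F\cup G)$ gives, uniformly in $G$,

$$
\mathbb P_F\big(G\subseteq R^{S'}_\ell\big)
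=\Big(\prod_{g\in G}p_g\Big)\,\mathbb P_{F\cup G}\big(F\cup G\subseteq R^{S'}_\ell\big)
=\Big(\prod_{g\in G}p_g\Big)\Big(\prod_{g\in G}y_g+o(1)\Big).
$$

Sum this over the good lists, and restore the bad lists on both sides at a cost of $o(1)$. The sum over all lists factorizes, so by (4),

$$
\mathbb E_F\prod_{u\in T}(Z_u)_{k_u}
=\prod_{u\in T}\Big(\sum_{g\in E_u}p_g\,y_g\Big)^{k_u}+o(1)
\longrightarrow\prod_{u\in T}\big(\lambda_u^{(\ell)}\big)^{k_u}. \tag{6}
$$

*Step 3: Identify the limit.* The limits in (6) are the factorial moments of independent Poisson variables. For completeness, we include the standard inversion. The binomial theorem gives

$$
\mathbb 1\{Z_u=z_u\}=\sum_{h\ge0}\frac{(-1)^h\,(Z_u)_{z_u+h}}{z_u!\,h!}.
$$

Multiply over $u\in T$ and take expectations. By (5), dominated convergence applies to the resulting series, and (6) yields

$$
\mathbb P_F(Z_u=z_u\text{ for all }u\in T)\longrightarrow\prod_{u\in T}e^{-\lambda_u^{(\ell)}}\frac{(\lambda_u^{(\ell)})^{z_u}}{z_u!}.
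$$

The right side of (3) therefore tends to $\prod_{u\in T}\Psi_{\ge t}(\lambda_u^{(\ell)})=\prod_{u\in T}x_u^{(\ell+1)}$. This completes the induction. ∎

Taking $F=\{e\}$ in (2), first with $S=e\setminus\{v\}$ and then with $S=\emptyset$, gives the result.

**Theorem 1.** *Consider an admissible sequence, such as the IRH of Example 1 or the deterministic GPCs of Example 2, and fix $t$ and $\ell$. Condition on a bit being erased with hyperedge $e$, and let $v\in e$ be at position $i$. If the other CNs of $e$ are switched off, the probability that the bit is not recovered after $\ell$ iterations converges to $x_i^{(\ell)}$, where $\boldsymbol x^{(0)}=\boldsymbol 1$ and*

$$
x_i^{(\ell+1)}=\Psi_{\ge t}\Bigg(\sum_{r=2}^{r_{\max}}\ \sum_{|J|=r-1}a_{i,J}\prod_{j\in J}x_j^{(\ell)}\Bigg). \tag{7}
$$

*Under the actual decoder, the probability that none of its component codes has recovered the bit after $\ell$ iterations is $\prod_{u\in e}x_u^{(\ell)}+o(1)$. Both statements hold uniformly in $e$ and $v$.*

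For the IRH we have $a_{i,J}=pA^{(r)}_{i,J}$, and (7) is the recursion of [4, Thm. 1]. In the derivation and the error rate formula of [4], $x_i^{(\ell)}$ is the factor contributed by one CN of the bit. Theorem 1 identifies both this factor and the overall survival probability.

## IV. Decoding Schedule

The same induction handles the schedules of [4, Sec. IV]. It also allows the capability $t_i$ to depend on the position. Fix sets $\mathcal W_1,\mathcal W_2,\ldots\subseteq[I]$, and let only the CNs at positions in $\mathcal W_s$ attempt decoding in step $s$. Replace the update in (1) by

$$
x_i^{(s)}=\begin{cases}\Psi_{\ge t_i}\big(\lambda_i^{(s-1)}\big)& i\in\mathcal W_s,\\[2pt] x_i^{(s-1)}& i\notin\mathcal W_s.\end{cases} \tag{8}
$$

Visiting the positions of a window one at a time, in increasing order, gives the windowed recursion of [4].

Different CNs now make their last attempts at different times, so we add deadlines to (2). Let each $v\in S$ be switched off during the first $\sigma_v\le\infty$ steps. Give each $e\in F$ a deadline $\ell_e\le L$ such that $\ell_e\le\sigma_v$ for all $v\in e\cap S$. For fixed $L$, we claim that

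$$
\mathbb P_F(\text{each }e\in F\text{ survives }\ell_e\text{ steps})=\prod_{e\in F}\prod_{u\in e\setminus S}x_u^{(\ell_e)}+o(1), \tag{9}
$$

uniformly over these times and over the same pairs $(S,F)$ as in (2).

We use induction on $L$, the case $L=0$ being trivial. Each $u\in T$ lies in a unique $e\in F$, and we switch it off for $\sigma_u=\ell_e$ steps. Let $s_u\le\sigma_u$ be the last of these steps in which $u$ is scheduled. If there is none, then $u$ imposes no condition and $x_u^{(\ell_e)}=1$, so we keep $u$ in $S'$ but drop it from $T$.

All deadlines are met exactly when no $u\in T$ succeeds by step $\sigma_u$ in the original run. The original and the new run agree until the first such success. As in Lemma 1, the deadlines are therefore met exactly when every $u\in T$ has degree greater than $t_u$ after $s_u-1$ steps of the new run.

Let $Z_u$ count the members of $E_u$ present at that time, and define $y_g$ for $g\in E_u$ using $\boldsymbol x^{(s_u-1)}$. Step 1 is then unchanged. In Step 2, apply the induction hypothesis with deadline $0$ for the members of $F$ and deadline $s_u-1\le L-1$ for the entries from $E_u$. This is allowed because such an entry meets $S'$ only in $u$, and $s_u-1\le\sigma_u$. Step 3 shows that the $Z_u$ tend to independent $\mathsf{Po}(\lambda_u^{(s_u-1)})$ variables. Since $\Psi_{\ge t_u}(\lambda_u^{(s_u-1)})=x_u^{(\sigma_u)}$, claim (9) follows. We have proved:

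**Theorem 2.** *For an admissible sequence, a fixed schedule, fixed capabilities $t_i$, and a fixed number of steps, Theorem 1 holds with (8) in place of (7).*

## V. Applications of the DE

The results also apply to the binary symmetric channel under miscorrection-free decoding, since errors are then removed by the same rule as erasures.

### A. Bit Error Rate Prediction

Because (2) treats several bits jointly, it also gives concentration. Consider an admissible sequence with $N_i/N\to\gamma_i>0$ and some $a_{i,J}>0$, and fix the number $L$ of iterations. Put

$$m=\mathbb E|R|=\sum_e p_e=\Theta(N),\qquad \mu=\sum_e p_e\prod_{u\in e}x_u^{(L)}.$$

Theorem 1 gives $\mathbb E|R_L|=\mu+o(m)$. The candidates sharing a CN or a label with a given $e$ have mass at most $r_{\max}\Lambda+1$. Such pairs, including the diagonal ones, contribute $O(m)$ to both $\mathbb E|R_L|^2$ and $\mu^2$. All other pairs are $\emptyset$-separated, so (2) gives $\mathbb E|R_L|^2=\mu^2+o(m^2)$. By Chebyshev's inequality, $(|R_L|-\mu)/m\to0$ in probability.

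We evaluate $\mu$ and $m$ with (C1), counting each hyperedge at each of its $|J|+1$ CNs. With $\boldsymbol x=\boldsymbol x^{(L)}$, this gives

$$
\frac{|R_L|}{\mathbb E|R|}\longrightarrow
\frac{\sum_{i,J}\frac{\gamma_i}{|J|+1}\,a_{i,J}\,x_i\,\boldsymbol x^J}{\sum_{i,J}\frac{\gamma_i}{|J|+1}\,a_{i,J}}
\qquad\text{in probability.} \tag{10}
$$

If every bit is erased with probability $p$, the left side is the bit error rate (BER) divided by $p$. The prediction in [4, Sec. V-A], summed over $i$, has this form without the weights $\gamma_i/(|J|+1)$. These weights cancel for regular GPCs with positions of equal size.

### B. Multidimensional Product Codes

For the $d$-dimensional PC with fixed $d\ge2$, component length $n\to\infty$, and $p=c/n$ with $c>0$, Example 2 applies. The recursion (7) becomes

$$x^{(\ell+1)}=\Psi_{\ge t}\big(c\,(x^{(\ell)})^{d-1}\big),$$

and (10) shows that $\mathrm{BER}/p\to(x^{(L)})^d$ in probability. This holds for the deterministic code itself, with the channel as the only source of randomness.

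## VI. Conclusion

We proved the DE of irregular GPCs, for admissible sequences and a fixed number of iterations, by one induction on joint survival probabilities. The same argument covers decoding schedules, position-dependent component codes, and concentration of the BER. It does not address miscorrections or iteration counts that grow with the code length.
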